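# Collider Strength: How Much Data Makes Bayesian Network Structure Learning Easy?

Claude

*Autonomous unpublished manuscript*

## Abstract

The SparsityBoost score of Brenner and Sontag was designed so that more data makes it easier to maximize. We ask how much data is needed before *any* algorithm can maximize it efficiently. The answer depends on a parameter that does not appear in their analysis, the strength $\tau$ of the weakest v-structure. We consider a class of faithful binary networks on $n$ variables, with bounded degree and constant edge strength, whose structure is determined by $O(\log n)$ samples. We show that $O(\log n+1/\tau)$ samples suffice for recovery in polynomial time. With a small constant times $1/\tau$ samples, every algorithm needs time $2^{\Omega(n)}$, assuming the randomized Exponential Time Hypothesis. Thus the score can be correct and exponentially hard to maximize over a long range of sample sizes, and then become easy within a constant factor. We also show that, given only a bound on edge strength, it is NP-hard to find a network with no false edges and KL-divergence below a constant times $n$.

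## 1 Introduction

A method for learning the structure of a Bayesian network has two sample complexities. The first is the amount of data after which its objective is maximized by the right structure. The second is the amount after which that structure can be found in reasonable time. Most of the theory concerns the first.

Brenner & Sontag (2013) made the second a design goal. Their SparsityBoost score adds to BIC a reward for each edge that an independence test confidently excludes. They proved that the score is correct after polynomially many samples, provided every true edge has strength at least $\epsilon$, and in their experiments it became easy to optimize as the data grew. One might expect the two facts to have a common explanation. A bound on edge strength reveals the skeleton after $O(\log n)$ samples, the rewards then enforce that skeleton, and only the orientations remain to be chosen.

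We show that choosing the orientations is as hard as satisfiability, even when all the hypotheses of their theorem hold with constant parameters. More data does eventually make the problem easy, but at a sample size that can exceed their bound by any polynomial factor.

Our contributions are matching upper and lower bounds on this sample size. The upper bound comes from an algorithm that allows a constant fraction of its independence tests to fail and then repairs the failures exactly. The lower bound comes from a family of logistic networks in which every satisfying assignment of a formula gives a different DAG but the same distribution.

## 2 Background

All variables take values $\pm1$, and we identify $X_v$ with the vertex $v\in V$, where $|V|=n$. The data $\omega_N$ are $N$ independent samples from a Bayesian network $(G,P)$. We write $\mathcal G^d$ for the DAGs of in-degree at most $d$, $H(\cdot\|\cdot)$ for KL-divergence, $MI$ for mutual information, and
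$$\operatorname{dep}(a,b\mid S)=\max_s MI\big(P(X_a,X_b\mid X_S=s)\big).$$
The network has *edge strength* at least $\epsilon$ if $\operatorname{dep}(a,b\mid S)\ge\epsilon$ for every edge $ab$ and every $S\subseteq V\setminus\{a,b\}$ with $|S|\le d$.

A *triple* is a path $a-c-b$ in the skeleton with $a,b$ nonadjacent, and $c$ is its centre. It is a *v-structure* if it is oriented $a\to c\leftarrow b$. A *pattern* is a $0/1$ marking of the triples, and $\sigma_G$ is the pattern that marks the v-structures of $G$. The skeleton and pattern determine the Markov equivalence class (Verma & Pearl, 1990), and a member of the class can be found from them in polynomial time (Dor & Tarsi, 1992). To *recover* $G$ means to find its skeleton and pattern.

Let $p_{G',P}$ be the distribution closest to $P$ that factors according to $G'$. For any topological order $\prec$ of $G'$, the chain rule gives
$$H(P\|p_{G',P})=\sum_v I\big(X_v;X_{\prec v}\mid X_{\mathrm{Pa}_{G'}(v)}\big).\tag{1}$$
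We call $G'$ *$\zeta$-far* if this exceeds $\zeta$. For a $2\times2$ probability table $p$, the covariance is $4\det p$. Pinsker's inequality and the $\chi^2$ bound give
$$8(\det p)^2\le MI(p)\le(\det p)^2/\pi(p),\tag{2}$$
where $\pi(p)$ is the product of the two row sums and the two column sums.

The SparsityBoost score is
$$S_\eta(\omega_N,G')=LL(\omega_N|G')-\kappa\log N\cdot|G'|+\sum_{(a,b)\notin G'}\ \max_{|S|\le d}\ \min_s\ -\ln\beta_N^{p^\eta}\big(\widehat{MI}(a,b\mid s)\big).$$
Here $LL$ is the maximized log-likelihood and $|G'|$ is the number of parameters. The quantity $\beta_N^{p^\eta}(\gamma)$ is the probability that $N$ samples from a table with uniform marginals and mutual information $\eta$ have empirical mutual information at most $\gamma$. We use only the following case of Theorem 1 of Brenner & Sontag (2013), whose full proof is in Brenner & Sontag (2015).

> Suppose that $G\in\mathcal G^d$ is a perfect map for $P$, that the edge strength is at least a constant $\epsilon>\eta$, and that all assignments to at most $d$ variables have probability bounded below by a constant. Fix $\zeta>0$. Once $N$ exceeds a bound in $\tilde O(n^2)$, with probability at least $0.9$ the graph $G$ outscores every $G'\in\mathcal G^d$ that has a false edge or is $\zeta$-far.

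The randomized Exponential Time Hypothesis (rETH) says that, for some $\delta>0$, no randomized algorithm decides 3-SAT on $\nu$ variables in time $2^{\delta\nu}$. It implies the same statement for formulas with at most one satisfying assignment (Calabro *et al.*, 2008). The sparsification lemma (Impagliazzo *et al.*, 2001) writes such a formula as a disjunction of formulas with linearly many clauses, each again having at most one solution. So rETH implies:

> For some $\delta_0>0$, no randomized algorithm finds the solution of every uniquely satisfiable 3-CNF with $M$ clauses in time $2^{\delta_0M}$.

## 3 Collider Strength: A Parameter for the Cost of Search

We say that $(G,P)$ has **collider strength** at least $\tau$ if $\operatorname{dep}(a,b\mid S)\ge\tau$ for every v-structure $a\to c\leftarrow b$ and every $S\subseteq V\setminus\{a,b\}$ with $c\in S$ and $|S|\le d$. Edge strength quantifies the adjacency-faithfulness of Ramsey *et al.* (2006), and collider strength quantifies half of their orientation-faithfulness. A perfect map has positive collider strength, but it may be very small.

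To isolate the effect of $\tau$ we hold everything else constant. Fix $d\le\Delta$, $\alpha$, $\epsilon$ and $R$. A network is **regular** if:

- $G\in\mathcal G^d$ is a perfect map for $P$, and its skeleton has maximum degree at most $\Delta$;
- the edge strength is at least $\epsilon$;
- every entry of every conditional probability table is at least $\alpha$;
- changing one parent changes such an entry by at most $1/(2\Delta)$ (*weak coupling*).

In a regular network every assignment to $k$ variables has probability at least $\alpha^k$, so the theorem of Brenner and Sontag applies.

Next we exclude networks whose orientations are statistically hard to determine. An ordering $\prec$ of $V$ orients the skeleton, giving each $v$ the set $\mathrm{Pa}_\prec(v)$ of its earlier neighbors. The ordering has a *conflict at $v$* if some $u\prec v$ at distance two from $v$ satisfies $\operatorname{dep}(u,v\mid \mathrm{Pa}_\prec(v))\ge\epsilon$. A pattern is *plausible* if, for every ball $B$ of radius $R$ in the skeleton, some ordering has no conflict in $B$ and induces the pattern on the triples centred in $B$. The true pattern is always plausible. The network is **rigid** if no other pattern is.

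**Related work.** Score maximization is NP-hard for arbitrary data (Chickering, 1996), and for arbitrary scores even inside a given graph of bounded degree (Ordyniak & Szeider, 2013). Chickering *et al.* (2004) proved hardness in the large-sample limit, and Bhattacharyya *et al.* (2024a) extended this to a promise problem. The distributions in those two papers are obtained by hiding variables, and need not have a perfect map on the observed ones. Given the skeleton, efficient learning is possible for polytrees (Choo *et al.*, 2024) and for chordal skeletons (Bhattacharyya *et al.*, 2024b). Hourican & Quax (2026) also consider computational limits under weakened faithfulness; we have not compared their statements with ours in detail.

The idea that data can be traded for time goes back at least to Decatur *et al.* (1997). Lower bounds of this kind usually rest on cryptographic or average-case assumptions, as in Berthet & Rigollet (2013). Blanc *et al.* (2025) obtain them from worst-case hardness, for concept classes built so that enough examples reveal a witness. Our lower bound follows the same general principle.

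**Importance of rigidity.** In a rigid network, every wrong pattern is refuted by a dependence of constant size. There is therefore no statistical reason for the sample size to depend on $\tau$, and any dependence that remains is the price of efficient computation.

## 4 Computational Sample Complexity of the SparsityBoost Score

### 4.1 Statement of Main Results

Let $\mathcal C(\tau)$ be the class of regular, rigid networks with collider strength at least $\tau$. Constants may depend on $d,\Delta,\alpha,\epsilon,R$, but not on $n$ or $\tau$. In the lower bounds we take $d=3$, $\Delta=6$, $\alpha=1/3$, $R=4$, and $\epsilon$ a sufficiently small absolute constant.

**Theorem 1** *There are positive constants $C,c,\tau_0$ with the following properties.*

*(a) Every network in $\mathcal C(\tau)$ can be recovered from $C\log n$ samples in time $2^{O(n)}$, with probability $1-O(1/n)$.*

*(b) Every network in $\mathcal C(\tau)$ can be recovered from $C(\log n+1/\tau)$ samples in time polynomial in $n$ and $1/\tau$, with probability $1-O(1/n)$.*

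*(c) Assume rETH, and let $0<\tau=\tau(n)\le\tau_0$. No algorithm using at most $c/\tau$ samples and time $2^{cn}$ recovers every network in $\mathcal C(\tau)$ with probability at least $1/2$ for all large $n$. This holds even if it is given the skeleton.*

**Corollary 1** *Assume rETH. Fix $\eta\in(0,\epsilon)$, let $\tau=n^{-k}$ with $k>3$, and let the data come from a network in $\mathcal C(\tau)$. For large $n$ and $N\ge n^3$, with probability at least $0.9$ the maximizers of $S_\eta$ over $\mathcal G^d$ are exactly the DAGs equivalent to $G$. The time needed to find a maximizer with probability $2/3$ is*
$$2^{\Theta(n)}\quad\text{for } n^3\le N\le cn^k,\qquad\qquad n^{O(1)}\quad\text{for } N\ge 2Cn^k.$$

Without a bound on collider strength, even a coarse version of the guarantee of Brenner and Sontag is out of reach.

**Theorem 2** *There is a constant $c'>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no algorithm running in time polynomial in $n$ does the following for every regular network: given the skeleton and access to samples, output with probability at least $1/2$ a DAG that has no false edge and is not $c'n$-far.*

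For comparison, deciding each v-structure by its own independence tests, as the PC algorithm does (Spirtes *et al.*, 2001), gives the bound $O(\tau^{-1}\log n)$. Theorem 1(b) replaces the product by a sum, and Theorem 1(c) shows that the result is optimal up to a constant factor when $\tau\le1/\log n$. Theorem 2 shows that the algorithms for known tree and chordal skeletons cannot be extended to all skeletons of bounded degree. We know of no earlier hardness result for data drawn from a bounded-degree network of constant edge strength.

### 4.2 Overview of Proofs

With $O(\log n)$ samples, plausibility becomes an explicit system of local constraints whose only solution is $\sigma_G$. With $C/\tau$ samples we also obtain a guess at this solution, in which each coordinate is wrong with small constant probability. The wrong coordinates do not accumulate on any large connected set, and this allows exact repair (Section 5).

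For the lower bounds, we construct a distribution that can be sampled without solving a given formula, but whose factorizations encode the solutions (Section 6).

**Proposition 1** *From a 3-CNF $\phi$ with $M$ clauses one can construct in polynomial time a graph $U$ on $n=\Theta(M)$ vertices and a distribution $P_\phi$ that can be sampled to total variation error $\delta$ in time polynomial in $n$ and $\log(1/\delta)$. For every satisfying assignment of $\phi$ and every $0<\tau\le\tau_0$, there is a regular network $(G,P)$ with skeleton $U$ such that:*

*(i) the assignment can be read from $\sigma_G$;*

*(ii) the collider strength is at least $\tau$, and $H(P\|P_\phi)\le50n\tau$;*

*(iii) the network is rigid if the satisfying assignment is unique.*

By (ii), the divergence between $c/\tau$ true samples and the same number of simulated ones is at most $50cn$. A learner run on simulated samples therefore still succeeds with probability $2^{-O(cn)}$, which contradicts rETH when $c$ is small.

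## 5 Recovery from Unreliable Tests

**Local constraints.** By Hoeffding's inequality, $C\log n$ samples estimate all marginals on at most $\Delta+2$ variables to any prescribed constant accuracy, with probability $1-O(1/n)$. These marginals are bounded below, so we obtain every $\operatorname{dep}(a,b\mid S)$ with $|S|\le\Delta$ to within $\epsilon/3$. Two vertices are then nonadjacent exactly when some estimate with $|S|\le d$ is below $\epsilon/2$. This gives the skeleton.

Define *empirical conflicts* using the estimates and the threshold $\epsilon/2$. Every conflict is an empirical conflict, and a topological order of $G$ has no empirical conflict. Number the vertices. Let $\Phi_j$ be the plausibility condition for the ball around the $j$th vertex, with empirical conflicts in place of conflicts. Its *scope* is the set of triples centred in that ball. It can be checked in constant time, since only the relative order of the vertices within distance $R+2$ matters.

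By rigidity, $\sigma_G$ is the only pattern satisfying $\Phi_1,\dots,\Phi_n$. There are at most $n\Delta^2$ triples, so exhaustive search proves Theorem 1(a).

**An initial guess.** Let $D(a,b,s)$ be the determinant of the unnormalized table $P(X_a=\cdot,X_b=\cdot,X_S=s)$, and let $\hat D$ be its empirical value. Put $\xi=\frac12\alpha^{2d+2}\sqrt\tau$. Define a pattern $\hat\sigma$ by leaving $a-c-b$ unmarked exactly when $\max_s|\hat D(a,b,s)|<\xi$ for some set $S\ni c$ of at most $d$ vertices, each adjacent to $a$ or $b$. Let $E$ be the set of triples on which $\hat\sigma\ne\sigma_G$.

**Lemma 1** *For every $p>0$ there is a constant $C$ such that, if $N\ge C/\tau$, then $\Pr(F\subseteq E)\le p^{|F|}$ for every set $F$ of triples.*

*Proof.* If $a-c-b$ is not a v-structure, let $S$ be the parent set of the later of $a,b$ in a topological order. Then $c\in S$, and $D=0$ for all $s$. If it is a v-structure, every candidate $S$ has an $s$ with $|D|\ge2\xi$. This follows from the right side of (2), which is unchanged by scaling the table. Now $|\hat D-D|\le2\xi/3$ whenever the four entries are estimated to within $\xi/3$. So a wrong mark implies that one of $L=O(1)$ events has its probability misestimated by more than $\xi/3$. Each event involves at most $d+2$ vertices, all within distance two of $c$.

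Let $k=|F|$. Choose one event and one sign for each triple in $F$, and let $f$ be the signed sum of the indicators. Flipping $x_w$ changes $f$ by at most $\ell_w$, the number of chosen events involving $w$. We have $\ell_w=O(1)$ and $\sum_w\ell_w\le(d+2)k$, so $\|\ell\|_2^2=O(k)$.

We apply the standard coupling form of the martingale method. Let $A$ be the adjacency matrix of the DAG $G$ divided by $2\Delta$, and let $\Gamma=\sum_{j\ge0}A^j$. The row and column sums of $A$ are at most $1/2$, so $\|\Gamma\|_2\le2$. Reveal a sample in topological order. At vertex $u$, couple the continuations for $X_u=1$ and $X_u=-1$ by using the same uniform random number at each later vertex. By weak coupling, the probability of disagreement at a later vertex is at most $1/(2\Delta)$ times the sum of those at its parents. The probability at $w$ is therefore at most $\Gamma_{uw}$.

Hence the increment of the Doob martingale of $f$ at $u$ lies in an interval of length $(\Gamma\ell)_u$. The squares of these lengths sum to $O(k)$. Azuma's inequality, applied across all $N$ samples, gives
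$$\Pr\big(\hat{\mathbb E}f-\mathbb Ef\ge k\xi/3\big)\le e^{-\Omega(Nk\tau)}.$$
A union bound over the $(2L)^k$ choices finishes the proof. ∎

Link two triples if they lie in the scope of a common constraint. The resulting graph has maximum degree $K_0=O(1)$, and every scope is a clique. It has at most $n\Delta^2(eK_0)^k$ connected sets of size $k$. Call a set $Y$ *dense* if $|Y\cap E|\ge|Y|/3$. By Lemma 1, a given set of size $k$ is dense with probability at most $2^kp^{k/3}$. Choose $p$ with $2eK_0p^{1/3}\le1/4$ and sum over $k>\log_2n$. With probability $1-O(1/n)$,
$$\text{every dense connected set has at most }\log_2n\text{ elements.}\tag{3}$$

**Repair.** Set $\sigma_0=\hat\sigma$. For $j=1,\dots,n$, consider the patterns that satisfy $\Phi_1,\dots,\Phi_j$ and differ from $\sigma_{j-1}$ on a connected set, possibly empty, of at most $\log_2n$ triples. Let $\sigma_j$ be one of these that is closest to $\hat\sigma$ in Hamming distance. The candidates can be enumerated in polynomial time.

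Counting dense clusters is familiar from threshold proofs for sparse codes (Kovalev & Pryadko, 2013; Gottesman, 2014). Adding one constraint at a time is in the spirit of iterative compression (Reed *et al.*, 2004).

Call a pattern *$j$-optimal* if it is closest to $\hat\sigma$ among *all* patterns satisfying $\Phi_1,\dots,\Phi_j$.

**Lemma 2** *If (3) holds, then each $\sigma_j$ exists and is $j$-optimal.*

*Proof.* We use a splicing observation. Suppose two patterns agree outside a set $W$, and let $Y$ be a connected component of $W$. Take the first pattern on $Y$ and the second elsewhere. On each scope the result agrees with one of the two patterns, because a clique meets at most one component. So it satisfies every constraint that both satisfy.

Assume that $\sigma_{j-1}$ is $(j-1)$-optimal. Among the $j$-optimal patterns, let $\sigma^*$ be closest to $\sigma_{j-1}$, and let $X$ be the set where the two differ. It suffices to show that $X$, if nonempty, is connected and has at most $\log_2n$ elements.

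Suppose a component of $X$ misses the scope of $\Phi_j$. Exchange the values of $\sigma^*$ and $\sigma_{j-1}$ on it. The modified $\sigma^*$ satisfies $\Phi_1,\dots,\Phi_j$, the modified $\sigma_{j-1}$ satisfies $\Phi_1,\dots,\Phi_{j-1}$, and the sum of their distances to $\hat\sigma$ is unchanged. So the modified $\sigma^*$ is $j$-optimal and closer to $\sigma_{j-1}$, a contradiction. Every component therefore meets one clique, and $X$ is connected.

Let $F$ and $F^*$ be the sets where $\sigma_{j-1}$ and $\sigma^*$ differ from $\hat\sigma$. Let $Y$ be the component of $F\cup F^*\cup E$ containing $X$. Splicing $\sigma_G$ into $\sigma^*$ on $Y$ preserves $\Phi_1,\dots,\Phi_j$, so optimality gives $|F^*\cap Y|\le|E\cap Y|$. In the same way, $|F\cap Y|\le|E\cap Y|$. Thus $Y$ is dense, and $|X|\le|Y|\le\log_2n$. ∎

The pattern $\sigma_n$ satisfies all the constraints, so it equals $\sigma_G$. This proves Theorem 1(b).

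## 6 Construction of Hard Networks

**The formula.** Repeat literals if necessary, so that each clause of $\phi$ has the form $\ell_1\vee\ell_2\vee\ell_3$. Replace it by the clause $e_1\vee e_2\vee e_3$ on three new variables, together with six two-literal clauses expressing
$$e_1\Rightarrow\ell_1,\qquad e_2\Rightarrow\neg\ell_1\wedge\ell_2,\qquad e_3\Rightarrow\neg\ell_1\wedge\neg\ell_2\wedge\ell_3.$$
Call the result $\phi'$. The satisfying assignments of $\phi$ and $\phi'$ correspond bijectively, and each makes exactly one of $e_1,e_2,e_3$ true.

**The graph.** We assemble $U$ from two kinds of *blocks*, with a sign $J_{uv}=\pm1$ on each edge and $J_{uv}=0$ on other pairs.

A *cube* has vertex set $\{0,1\}^3$, and the edge in direction $i$ at $y$ has sign $(-1)^{y_1+\dots+y_{i-1}}$. The signs around every face multiply to $-1$. This is the fully frustrated signing (Derrida *et al.*, 1979; Huang, 2019). A cube is in state *true* if all its edges point from vertices of even parity to vertices of odd parity, and in state *false* if they all point the other way.

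A *ring* consists of three *segments*, indexed by $i\in\mathbb Z_3$. Segment $i$ is the complete bipartite graph between $\{r_i,r_i'\}$ and $\{z_{i-1},z_i,t_i\}$. The edges $r_i'z_i$ and $r_i't_i$ have sign $-1$, and the other four have sign $+1$. We name three states of a segment:
$$\mathsf Z:\ z_{i-1},t_i\to r_i,r_i'\to z_i;\qquad \mathsf T:\ z_{i-1},z_i\to r_i,r_i'\to t_i;\qquad \mathsf A:\ r_i,r_i'\to z_{i-1},z_i,t_i.$$
Let $O_i$ be the orientation of the ring with segment $i$ in state $\mathsf T$ and the other two in state $\mathsf Z$. It is acyclic.

For a variable with $k$ occurrences in $\phi'$, form a *necklace* of $2k$ cubes by identifying vertex $111$ of each cube with vertex $000$ of the next, cyclically. The identified vertices are *joints*. The $j$th occurrence has a *port* in cube number $2j$, namely $011$ for a positive occurrence and $100$ for a negative one. Thus a port is a source in its cube exactly when the state of the cube makes the literal true.

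For each two-literal clause, identify its two ports. For each three-literal clause, take a new ring and identify $t_1,t_2,t_3$ with the three ports. This defines $U$, which has $\Theta(M)$ vertices and maximum degree six.

*Every cycle of length at most four lies in one block*, that is, in one cube or one segment. Indeed, any other cycle splits into arcs, each crossing a block between two shared vertices. If some arc lies in a cube, then the cycle changes blocks at a joint, and so crosses a cube without a port. That crossing has length at least three and nonadjacent ends, so the cycle has length at least five. If no arc lies in a cube, the cycle goes around a ring and has length at least six. In particular, $U$ has no triangles.

**Balanced pairs.** Put $K_{uv}=1$ if $\{u,v\}$ is one of the pairs $\{r_i,r_i'\}$, and $K_{uv}=0$ otherwise. Given an ordering, call a pair $u,v$ at distance two *balanced* if
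$$K_{uv}+\sum_{c:\ u\to c\leftarrow v}J_{uc}J_{cv}=0.$$

**Lemma 3** *Orient $U$ by an ordering. In the following, "pairs" are pairs at distance two.*

*(i) If all pairs in a cube are balanced, the cube is in state true or false.*

*(ii) If all pairs of neighbors of $w$ are balanced, then $w$ has parents in at most one block.*

*(iii) If all pairs in a ring are balanced, each segment is in state $\mathsf Z$, $\mathsf T$ or $\mathsf A$, and some $t_i$ has parents in the ring. If only one $t_i$ does, the ring has orientation $O_i$.*

*Proof.* (i) Each face has a sink. Its two neighbors in the face have exactly two common neighbors, which contribute opposite signs. So the opposite vertex is also a sink of the face, and the face is oriented from one parity to the other. Faces sharing an edge make the same choice.

(ii) Two parents in different blocks have $w$ as their only common neighbor, so they are unbalanced.

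(iii) Write $[v]$ for the indicator that $v$ is a common child of $r_i$ and $r_i'$. Balance of this pair says $1+[z_{i-1}]-[z_i]-[t_i]=0$. One solution is state $\mathsf A$. In the other two, exactly one of $z_i,t_i$ is a common child and $z_{i-1}$ is not. The other four vertices then form a 4-cycle with sign product $-1$, which must have $r_i$ or $r_i'$ as a sink. As in (i), both are sinks, so the state is $\mathsf Z$ or $\mathsf T$.

Three segments in state $\mathsf Z$ would form a directed cycle, so some $t_i$ has parents in the ring. If it is the only one, the other two segments are in state $\mathsf Z$. Then $z_{i-1}$ has parents in segment $i-1$, and (ii) excludes state $\mathsf A$ for segment $i$. ∎

*These rules enforce $\phi'$.* By (ii) at a joint, a true cube is followed by a true cube, so all cubes in a necklace have the same state. By (ii) at a shared port, one literal of each two-literal clause is true. By (iii) and (ii), so is one literal of each three-literal clause.

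**The distribution.** Let $\theta>0$ be a small rational constant. In Lemmas 5 and 6, the constants hidden in $O(\cdot)$ are absolute. Define
$$P_\phi(x)\propto\exp\Big(\theta\sum_{\{u,v\}}J_{uv}x_ux_v+\lambda\sum_{\{u,v\}}K_{uv}x_ux_v\Big),\qquad\lambda=\tfrac12\ln\cosh2\theta=\theta^2+O(\theta^4).\tag{4}$$
This is an Ising model in which the absolute couplings at each vertex sum to at most $6\theta<1$. Under this condition, Glauber dynamics reaches total variation error $\delta$ in $O(n\log(n/\delta))$ steps (Bubley & Dyer, 1997). The sampler does not need a satisfying assignment.

Now fix a satisfying assignment. Define $G$ by putting each cube in the state of its variable, and giving each ring the orientation $O_i$ for which $e_i$ is true. For $0\le\rho\le\theta^3$, set
$$P_\rho(x)=\prod_v\frac{e^{x_vh_v}}{2\cosh h_v},\qquad h_v=\theta L_v+\rho Q_v,$$
where
$$L_v=\sum_{u\in \mathrm{Pa}(v)}J_{uv}x_u,\qquad Q_v=\sum_{\{u,u'\}\subseteq \mathrm{Pa}(v)}x_ux_{u'},$$
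and the last sum is over pairs of distinct parents.

**Lemma 4** *$G$ is a DAG of in-degree at most three, and $P_0=P_\phi$.*

*Proof.* Since the assignment satisfies $\phi'$, every vertex has parents in at most one block. This bounds the in-degree.

Within a cube every vertex is a source or a sink, so a directed cycle that uses a cube edge must change blocks at both of its ends. In a cube without a port, each edge has an unshared end. The cycle therefore avoids these cubes, and hence all joints. Every remaining cube edge has an end that is unshared or a joint. So the cycle lies in a ring, which is impossible.

The numerators of $P_0$ multiply to $\exp(\theta\sum J_{uv}x_ux_v)$. We compute the denominators block by block.

In a cube, the face condition cancels all cross terms in the sum of $L_v^2$ over the four sinks, so this sum is $12$. Each $L_v^2$ is $1$ or $9$, so exactly one equals $9$. The product of the four factors $\cosh\theta L_v$ is thus the constant $\cosh3\theta\cosh^3\theta$.

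In a segment in state $\mathsf Z$ or $\mathsf T$, one of $L_{r_i},L_{r_i'}$ is $0$ and the other is $\pm2$. These two vertices contribute a constant. In either state, their common child contributes $\cosh\theta(x_{r_i}-x_{r_i'})$, which is proportional to $\exp(-\lambda x_{r_i}x_{r_i'})$. This gives (4). ∎

**Lemma 5** *For all $u\ne v$, all $S\subseteq V\setminus\{u,v\}$ and all $s$, the distribution $P_\rho$ satisfies*
$$\operatorname{Cov}(X_u,X_v\mid X_S=s)=\theta J_{uv}+\theta^2\Big(K_{uv}+\sum_{c\notin S}J_{uc}J_{cv}\Big)+O(\theta^3).$$

*Proof.* Let $B$ consist of $u$, $v$ and their neighbors outside $S$, so that $|B|\le14$. Condition on all variables outside $B$. By Lemma 4 and $\rho\le\theta^3$, the conditional law is proportional to $\exp(\theta H_1+\theta^2H_2+O(\theta^3))$, where
$$H_1=\sum_{\{a,b\}\subseteq B}J_{ab}x_ax_b+\sum_{a\in B}g_ax_a,\qquad g_a=\sum_{w\notin B}J_{aw}x_w,$$
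and $H_2$ is the same expression with $K$ in place of $J$. Both have mean zero under the uniform law, whose expectation we denote by $\langle\cdot\rangle$. The density relative to the uniform law is therefore
$$1+\theta H_1+\theta^2\big(H_2+\tfrac12H_1^2-\tfrac12\langle H_1^2\rangle\big)+O(\theta^3).$$
Reading off coefficients, the conditional mean of $X_u$ is $\theta g_u+O(\theta^2)$, and that of $X_uX_v$ is
$$\theta J_{uv}+\theta^2\Big(K_{uv}+\sum_{c\notin S}J_{uc}J_{cv}+g_ug_v\Big)+O(\theta^3).$$
This gives the claimed formula under the finer conditioning. Since $g_u$ and $g_v$ depend only on $s$, the conditional means vary by $O(\theta^2)$ once $s$ is fixed. The law of total covariance therefore adds only $O(\theta^4)$. ∎

Take $\theta$ small and $\epsilon\le\theta^4/10$. Lemma 5 gives a covariance of absolute value at least $\theta^2/2$, and hence by (2)
$$MI\big(P_\rho(X_u,X_v\mid X_S=s)\big)>\epsilon\quad\text{for every }s,\tag{5}$$
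in each of two cases:

- $uv$ is an edge and $S$ is arbitrary;
- $u\prec v$ is an unbalanced pair and $S=\mathrm{Pa}_\prec(v)$.

In the second case the common neighbors outside $S$ are exactly the common children, so the coefficient of $\theta^2$ is a nonzero integer.

It remains to show that the terms $\rho Q_v$ make every v-structure visible. The danger is that their effect cancels a small dependence already present in $P_0$. Symmetry prevents this from happening at two opposite values of $s$ at once.

**Lemma 6** *For small $\theta$ and $\rho>0$, every v-structure $a\to c\leftarrow b$ of $G$ and every $S\subseteq V\setminus\{a,b\}$ containing $c$ satisfy $\operatorname{dep}(a,b\mid S)>\rho^2/10$ under $P_\rho$.*

*Proof.* For $s=\pm1$, give all variables in $S$ the value $s$, and consider the log odds ratio
$$\Lambda_\rho(s)=\sum_{x_a,x_b}x_ax_b\ln P_\rho(x_a,x_b,s).$$
Since $P_0(x)=P_0(-x)$, we have $\Lambda_0(1)=\Lambda_0(-1)$. Also
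$$\partial_\rho\Lambda_\rho(s)=\sum_{x_a,x_b}x_ax_b\,\mathbb E_\rho[f\mid x_a,x_b,s],\qquad f=\sum_v(x_v-\tanh h_v)Q_v.\tag{6}$$

We first bound the effect of flipping $x_a$, following Dobrushin (1970). Given all other variables, $X_w$ equals $1$ with probability $\frac12+O(\theta)$, and this probability depends only on vertices within distance two of $w$. Run Glauber dynamics for the two conditional laws with $x_a=\pm1$, updating the same vertex in both and coupling each update optimally. A stationary law of the joint chain is a coupling of the two conditional laws.

Let $q_w$ be the probability of disagreement at $w$ in this coupling. Then $q_a=1$, and $q_w=0$ at the other fixed vertices. At a free vertex, stationarity bounds $q_w$ by $O(\theta)$ times the sum of $q$ over the vertices within distance two. Summing over the free vertices gives $\sum q_w\le O(\theta)(1+\sum q_w)$, so $\sum q_w=O(\theta)$.

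It follows that a function which does not depend on $x_a$, and which changes by $O(1)$ under any single flip, contributes $O(\theta)$ to (6). The same holds with $b$ in place of $a$.

The only summands of $f$ that involve both $x_a$ and $x_b$ belong to their common children $w$, of which there are at most two. Hence $f$ is the sum of two functions of the kinds just described, a term of size $O(\theta)$, and $\sum_wx_ax_bx_w$. The conditional mean of $X_w$ is $s$ if $w\in S$, and $O(\theta)$ otherwise. Since $c\in S$,
$$s\,\partial_\rho\Lambda_\rho(s)\ge4-O(\theta)\ge3.$$
Integrating gives $\Lambda_\rho(1)-\Lambda_\rho(-1)\ge6\rho$, so $|\Lambda_\rho(s)|\ge3\rho$ for one of the two signs. The entries of the conditional table are $\frac14+O(\theta)\ge\frac15$, so its determinant has absolute value at least $3\rho/25$. Now apply (2). ∎

**Proof of Proposition 1.** Fix $\theta$, let $\tau_0=\theta^6/10$, and take $\rho=\sqrt{10\tau}$. Since $(\ln\cosh)''\le1$ and $|Q_v|\le3$,
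$$H(P_\rho\|P_0)\le n(3\rho)^2/2=45n\tau.$$
For small $\theta$, the two conditions on table entries in the definition of regularity hold strictly. Edge strength follows from (5), and collider strength from Lemma 6.

For almost every choice of conditional probability tables, $G$ is a perfect map (Meek, 1995). Choose such a $P$ close enough to $P_\rho$ that $H(P\|P_\phi)\le50n\tau$ and that the finitely many strict inequalities above, including (5), still hold. Then $(G,P)$ is regular and satisfies (ii). The v-structures inside a cube reveal its state, which gives (i).

For (iii), let $\sigma$ be plausible. Each cube and each ring lies in a ball of radius four. Orient it by the ordering that plausibility provides for that ball, and call the combined orientation $G'$. By (5), an unbalanced pair is a conflict at its later vertex. So the conclusions of Lemma 3(i) and (iii) hold in $G'$. In particular, a vertex with a parent in some block has at least two there, and is the centre of a marked triple in that block.

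Now apply Lemma 3(ii) to the ordering for the ball around a joint or port $w$. It shows that all marked triples centred at $w$ lie in a single block. Hence $w$ has parents in at most one block of $G'$, and $\sigma$ is the pattern of $G'$.

The states of the cubes therefore satisfy $\phi'$, and by uniqueness they agree with those of $G$. In each ring, only the $t_i$ with $e_i$ true can have parents in the ring, so the ring has orientation $O_i$. Thus $G'=G$ and $\sigma=\sigma_G$. ∎

**Proof of Theorem 1(c).** Suppose that an outcome of an algorithm has probability at least $1/2$ on $N$ samples from $P$, and probability $q$ on $N$ samples from $P_\phi$. The data processing inequality gives $50nN\tau\ge\frac12\ln(1/q)-\ln2$, that is,
$$q\ge\tfrac14e^{-100nN\tau}.\tag{7}$$
Let $\phi$ be uniquely satisfiable, so that $(G,P)\in\mathcal C(\tau)$. Run the supposed learner on $U$ and on samples from $P_\phi$, each generated with total variation error $4^{-n}$. It reads at most $2^{cn}$ of them. By (7), for small $c$ and large $n$ it outputs $\sigma_G$ with probability at least $\frac18e^{-100cn}$.

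Repeat this $O(e^{100cn})$ times, checking the assignment read from each output. This solves $\phi$ with high probability in time $2^{O(cM)}$, which contradicts rETH when $c$ is small enough. ∎

**Proof of Corollary 1.** Let $G'\in\mathcal G^d$ have no false edge and not be equivalent to $G$. Either $G'$ omits an edge, or by rigidity its topological order has a conflict. In both cases some term of (1) is at least $\alpha^d\epsilon$. The theorem of Brenner and Sontag, with $\zeta=\alpha^d\epsilon/2$, therefore shows that with probability at least $0.9$, $G$ outscores every inequivalent member of $\mathcal G^d$.

Equivalent DAGs have the same skeleton, likelihood, number of parameters and maximum in-degree (Chickering, 1995), so they all tie. On this event, maximizing the score is the same as recovering $G$. Since $2/3-0.1>1/2$, all three parts of Theorem 1 apply. ∎

**Proof of Theorem 2.** For some $\mu>0$, it is NP-hard to distinguish satisfiable 3-CNFs from those in which every assignment violates at least $\mu M$ clauses, even when each variable occurs five times (Feige, 1998). Let $\phi$ be a satisfiable instance, and take $(G,P)$ as constructed above.

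Let $G'$ have no false edge, and let $\prec$ be a topological order of $G'$. Call $v$ *bad* if $\mathrm{Pa}_{G'}(v)\ne \mathrm{Pa}_\prec(v)$, or if $v$ is the later vertex of an unbalanced pair. By (5), each bad vertex contributes at least $\epsilon$ to (1).

Set a variable to true exactly when $\prec$ puts the first cube of its necklace in state true. The *region* of a clause of $\phi$ consists of its ring, the necklaces of its original and new variables, and all their neighbors. By Lemma 3 and the paragraph following it, the clause is satisfied if its region has no bad vertex. Each vertex lies in $O(1)$ regions. So if $G'$ is not $c'n$-far, the assignment violates $O(c'n/\epsilon)$ clauses, which is fewer than $\mu M$ for small $c'$.

If the learner reads at most $N$ samples, choose $\tau=\min(\tau_0,1/(nN))$. By (7), it returns such a $G'$ with constant probability when run on samples from $P_\phi$. Repeat a constant number of times, and accept if some resulting assignment violates fewer than $\mu M$ clauses. This procedure never accepts a negative instance, so $\mathrm{NP}=\mathrm{RP}$. ∎

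## 7 Discussion

On the class studied here, the intuition behind SparsityBoost is right: more data makes the score easier to maximize. But the sample size at which the score becomes correct says nothing about when this happens. That is decided by collider strength, and until $N$ is within a constant factor of $1/\tau$ the running time remains exponential.

These are worst-case statements, and they do not contradict the experiments of Brenner and Sontag. Our networks are small perturbations of logistic networks, the family used in those experiments. However, our weights are chosen to cancel, whereas theirs were drawn at random.

Weak coupling and rigidity are needed in Theorem 1(b) only to remove a logarithm. Without them, the first paragraph of the proof of Lemma 1 and a union bound show that $\hat\sigma=\sigma_G$ after $O(\tau^{-1}\log n)$ samples. Theorem 1(c) therefore locates the threshold for this larger class to within a factor of $\log n$. The degree of the polynomial in Theorem 1(b) depends on $\Delta$ and $R$, and we do not claim that the repair procedure is practical.

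We have not determined whether the lower bounds hold at in-degree two; only the cubes use a third parent. Theorem 2 also says nothing about learners that are allowed false edges.
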